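\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bbZ}{{\mathbb Z}}
\newcommand{\gA}{{\mathsf A}}
\newcommand{\gB}{{\mathsf B}}
\newcommand{\gC}{{\mathsf C}}
\newcommand{\gG}{{\mathsf G}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}

\title{About Gridlock in the Microscopic Traffic Modeling: Undecidability in the Regular City with One-Section Roads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farhi, Goursat and Quadrat describe the traffic of a regular city on a torus by a fluid Petri net whose dynamics is piecewise linear, additively homogeneous and not monotone. We study this city with priority to the right, equal turning proportions and one section per road, and we prove that its average flow cannot be computed. Fix a rational density strictly between $1/3$ and $1/2$, and a large enough city. No algorithm can tell from a rational initial marking whether the flow equals the capacity $1/4$ or the city freezes, even when it is known that one of the two happens. More generally, on a compact interval of such densities, every effectively open set is the set of freezing densities of a large enough city, along a suitable affine family of initial markings. The fundamental diagram along such a family can therefore have infinitely many phases. The proof uses the vehicles that cross the junctions at odd steps to run a counter machine. The machine is written entirely in the initial marking, and the city itself is not modified.
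\end{abstract}

\section{Introduction}

This paper is concerned with the question that motivates the work of Farhi, Goursat and Quadrat~\cite{FGQ}: can the average flow of a city be derived from a microscopic description of its traffic? We consider their regular city on a torus. The streets are one-way, the vehicles are a fluid, the priority is to the right, and half of the vehicles turn at each junction. We take one section between two consecutive junctions. For a large enough city we establish the following points:
\begin{itemize}
\item At a fixed rational density in $(1/3,1/2)$, it is undecidable whether a rational initial marking leads to the maximal flow $1/4$ or to gridlock.
\item When the initial marking is an affine function of the density, the freezing densities in a compact subinterval of $(1/3,1/2)$ can form any prescribed effectively open set. The size of the city depends on this set and on the subinterval.
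\item Both facts have the same cause. A saturated city can run any program, while the number of vehicles served in two steps by each junction of the computing area stays constant.
\end{itemize}

The relation between density and flow in a network, called its fundamental diagram, has been approached in several ways.
\begin{itemize}
\item At the macroscopic level, Daganzo and Geroliminis~\cite{DG} approximate it by a concave function obtained from a variational theory.
\item In statistical physics, it is studied on cellular automata such as that of Biham, Middleton and Levine~\cite{BML}. Angel, Holroyd and Martin~\cite{AHM} proved that this automaton has a jammed phase.
\item In the minplus approach of~\cite{FGQ}, the flow is the growth rate of an additively homogeneous system. For monotone connected systems this rate exists and is an eigenvalue~\cite{GG}, but the priority rule destroys monotonicity.
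\end{itemize}

For one junction, the eigenvalues are computed in~\cite{FGQ,Far}. They show four phases: free, saturation, recession and freeze. The growth rate is shown in~\cite{FGQ} to exist almost everywhere for an invariant measure. Its value from a given marking is obtained by simulation, and the simulations of~\cite{FGQ,Phases} find the same four phases in regular cities. More recently, Allamigeon, Capetillo and Gaubert~\cite{ACG} proved that stationary regimes exist for a large class of systems with priorities. These results do not say which flow a given trajectory has. Our theorem shows that this question has no algorithmic answer, already for the regular city.

Undecidability is known for several related classes of systems: piecewise affine maps~\cite{KCG}, recurrent neural networks~\cite{SS}, timed continuous Petri nets~\cite{RHS}, and queueing networks with priorities~\cite{GK}. The last two works are the closest to ours. In all of them, the coefficients or the graph of the system are designed for the simulation. Here nothing of this kind can be chosen, since all roads and all junctions are alike. We draw a circuit in the initial state, as is done for cellular automata~\cite{BCG}. The difficulty is that the city has no source and no sink, and that the only subtraction at our disposal takes place on a congested circuit of non-priority roads, which is unstable.

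Three observations overcome this difficulty. In the saturated regime, the flows at odd steps obey an autonomous system, in which the initial queues select the role of each junction. A congested block can take the positive part of a signal, and can then be cleared of this signal exactly, so that its instability is never excited. Finally, a congested block working at the opposite parity turns an arbitrarily small signal into gridlock.

The markings that we construct are very special, and the cities are very large. We make no claim on random markings, so there is no conflict with the simulations of~\cite{FGQ,Phases}.

The paper has three parts. Section~\ref{rec} reduces a computation to a scalar recurrence. Section~\ref{net} gives the dynamics of the city and describes its saturated regime. Section~\ref{app} states the main theorem and proves it by running the recurrence in the city. Two verifications are placed in the Appendix.

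\section{Piecewise Linear Recurrences}\label{rec}

\subsection{Review of counter machines}

A \emph{counter machine} has finitely many states and finitely many counters with values in $\{0,1,\dots\}$. In each state, it either increments a counter and goes to a given state, or it tests a counter. In a test, it goes to one given state if the counter is zero, and otherwise it decrements the counter and goes to another given state. These machines compute all partial recursive functions~\cite{Min}. In particular, for any recursively enumerable set $\mathcal E$ of pairs of natural numbers, there is a machine which runs forever from empty counters and has the following property: the values of its counters $(c_1,c_2)$ at the visits of a distinguished state are exactly the elements of $\mathcal E$.

A set $U\subset[0,1]$ is \emph{effectively open} if it is the trace on $[0,1]$ of the union of a recursively enumerable family of open intervals with rational ends. We write $z^+=\max(z,0)$, entrywise for vectors. The next lemma is a variant of the classical simulations of~\cite{KCG,SS}.

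\begin{lemma}\label{matrix}
Let $U$ be effectively open. There exist a square integer matrix $W$ with zero diagonal, an index $*$, and an affine map $r\mapsto z(0)$ with integer coefficients, nonnegative on $[0,1]$, with the following property. For $r\in[0,1]$, the trajectory of $z(k+1)=(Wz(k))^+$ satisfies $z_*(k)>0$ for some $k\geq1$ if and only if $r\in U$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal E$ be the set of pairs $(p,q)$, with $p\geq0$ and $q\geq1$, such that $[(p-1)/q,(p+1)/q]$ lies in one of the intervals defining $U$. Then $r\in U$ if and only if $|qr-p|<1$ for some $(p,q)\in\mathcal E$. Take a machine for $\mathcal E$, with distinguished state $s_0$.

A configuration is represented by the indicators $e_s$ of the states, the counters, the number $r$, and the number $\varrho=c_2r$. The constant $1$ is the linear form $\sum_se_s$. One step of the machine is the composition of three maps $z\mapsto(W_iz)^+$ with integer matrices. Such maps can copy nonnegative entries.

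The first map copies the configuration. It also computes $(\varrho-c_1)^+$, $(c_1-\varrho)^+$, and $(e_s-c)^+$ for each state $s$ which tests a counter $c$. The indicator of each branch of each instruction is then an integer linear form. So are the indicators $\iota$ and $\iota'$ of an increment and of a decrement of $c_2$.

The second map copies these entries and computes
$$\iota r=(r+\iota-1)^+,\qquad \iota'r=(r+\iota'-1)^+,\qquad z_*=(e_{s_0}-|\varrho-c_1|)^+.$$
The third map forms the next configuration, which is nonnegative and linear in the previous entries. We take for $W$ the block cyclic matrix built on $W_1,W_2,W_3$. We start with the initial configuration in the first block and zero in the two others.
\end{IEEEproof}

\subsection{A scalar recurrence}

Two signals cannot cross in a city without being mixed. We avoid crossings by sending all the entries of $z$ along one line, at different times. The replacement of a network by one unit with memory is familiar for neuronal automata~\cite{CTT}.

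\begin{lemma}\label{scalar}
Let $U$ be effectively open. There exist an integer $T\geq1$, a set $S$ of residues modulo $T$, a residue $s_*\in S$, integers $w_2,\dots,w_L$ and, for each $r\in[0,1]$, a sequence $\eta:\bbZ\to[0,\infty)$ such that, with $\mu(n)=\sum_lw_l\,\eta(n-l)$:
\begin{enumerate}
\item $\eta(n)=0$ if $n<-T$ or $n\notin S$, and for $n<0$ the number $\eta(n)$ is affine in $r$ with integer coefficients;
\item $\eta(n)=4\mu(n)^+$ if $n\geq0$ and $n\in S$;
\item $r\in U$ if and only if $\eta(n)>0$ for some $n\geq0$ with $n\equiv s_*$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\nu$ be the size of $W$. Put $s_i=2^i$ for $1\leq i\leq\nu$, $T=2^{\nu+2}$ and $S=\{s_1,\dots,s_\nu\}$. The differences $s_i-s_j$ with $i\neq j$ are distinct. We set $w_{T+s_i-s_j}=W_{ij}$ for $i\neq j$, and $w_l=0$ for the other $l$. Define $\eta((k-1)T+s_i)=4^kz_i(k)$ for $k\geq0$, and $\eta=0$ elsewhere.

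In $\mu(kT+s_i)$, the term with coefficient $W_{i'j}$ vanishes unless $s_i+s_j\equiv s_{i'}+s_{j'}$ for some $j'$. Both sums are smaller than $T$, so $\{i,j\}=\{i',j'\}$. Since $i'\neq j$, we get $i'=i$. Thus $\mu(kT+s_i)=4^k(Wz(k))_i$ for $k\geq0$, and Lemma~\ref{matrix} gives the result.
\end{IEEEproof}

We fix an integer $\Gamma\geq\max(27,\,4\sum_l|w_l|)$. By induction, $\eta(n)\leq c\,\Gamma^n$ for all $n$, with $c$ independent of $r$.

\section{Petri Net Dynamics of a Regular City}\label{net}

\subsection{The model}

Let $N$ be even. The junctions of the \emph{city of size $N$} are the points $(\xi_1,\xi_2)$ of $(\bbZ/N\bbZ)^2$. A horizontal street runs East if $\xi_2$ is even, and West otherwise. A vertical street runs North if $\xi_1$ is even, and South otherwise. A \emph{road} joins two consecutive junctions of a street and has one section. A section or a junction holds at most one vehicle.

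With priority to the right, the non-priority roads form disjoint circuits of length four, which we call \emph{blocks}. They are the translates by $(2\bbZ)^2$ of
\begin{equation}\label{block}
(0,0)\to(0,1)\to(-1,1)\to(-1,0)\to(0,0).
\end{equation}
We denote by $j^+$ and $j^-$ the successor and the predecessor of a junction $j$ on its block. The origin of the priority road entering $j$ is $p(j)$.

A \emph{marking} gives two nonnegative numbers for each road $e$ from $i$ to $j$. The first, $\rho_e\leq1$, is the amount of vehicles in the section. The second, $\sigma_e$, is the amount in the junction $i$ which is bound for $e$. The \emph{free space} $f_j=1-\sum_{e\text{ leaves }j}\sigma_e$ must be nonnegative. The \emph{density} is $d=\sum_e(\rho_e+\sigma_e)/(3N^2)$.

In one step, a junction $j$ with priority entrance $e$ and non-priority entrance $e'$ admits
\begin{equation}\label{dyn1}
u_e=\min(\rho_e,f_j),\qquad u_{e'}=\min(\rho_{e'},f_j-u_e),\qquad s_j=u_e+u_{e'}.
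\end{equation}
At the same time, on each road $e$ with origin $i$,
\begin{equation}\label{dyn2}
\varphi_e=\min(\sigma_e,1-\rho_e),\qquad \rho_e\leftarrow\rho_e+\varphi_e-u_e,\qquad \sigma_e\leftarrow\sigma_e+s_i/2-\varphi_e.
\end{equation}
The sums of $u_e$ and of $\varphi_e$ over the first $k$ steps are the counters $q^k$ of~\cite{FGQ}, started from $q^0=0$. Equations (\ref{dyn1})--(\ref{dyn2}) are the minplus junction equations of that paper, written for the increments.

The \emph{average flow} $\chi$ is the common limit of all the ratios $q^k/k$, when it exists. A junction admits at most one vehicle in two consecutive steps, so $\chi\leq1/4$. We say that there is \emph{gridlock} when all the counters are bounded. Then $\chi=0$.

\subsection{Frozen blocks}

For a junction $j$, let $h_j=2-\sigma_e-\rho_e$, where $e$ is the road from $j$ to $j^+$. Let $\rho_j$ be the content of the priority section entering $j$.

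\begin{lemma}\label{freeze}
If at some time $\rho_j\geq2h_j$ at the four junctions of a block, then there is gridlock.
\end{lemma}

\begin{IEEEproof}
We have $f_j\leq h_j\leq\rho_j$. Each of the four junctions therefore admits $f_j$ from its priority road and nothing from the block. Then $h_j$ decreases by $f_j/2$ and $\rho_j$ decreases by at most $f_j$, so the hypothesis persists. Since $h_j\geq0$, the total intake of $j$ is finite. A road receives half of the intake of its origin and stores at most two vehicles. Hence a junction upstream of a junction with finite total intake also has finite total intake. The city is strongly connected, and the result follows.
\end{IEEEproof}

\subsection{The saturated regime}

A \emph{plan} divides the junctions into \emph{walls}, \emph{relays} and \emph{corners}, in such a way that the corners form whole blocks. It only serves to choose the initial queues $b_e$. We put $b_e=0$ on the priority roads. On the non-priority road entering $j$, we put $b_e=1/4$ if $j$ is a wall, $b_e=0$ if $j$ is a relay, and $b_e=1/2$ if $j$ is a corner. On a non-priority road between two walls, we also allow any other value in $[0,1/2]$.

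A sequence $X:\bbZ\to[0,\infty)$ is \emph{tame} if $X(t+1)\leq2X(t)$ for all $t$. Sums and shifts of tame sequences are tame. A \emph{signal} is a family of tame sequences $X_j$, zero at the walls, such that for $t\geq0$:
\begin{align}
X_j(t+1)&=X_{p(j)}(t)+X_{j^-}(t) &&\text{at a relay},\label{relay}\\
X_j(t+1)&=X_j(t)+V_{j^+}(t) &&\text{at a corner},\label{corner}
\end{align}
where, at a corner,
\begin{equation}\label{V}
V_j(t)=2\big(X_j(t)-I_j(t)\big)^+,\qquad I_j(t)=X_{p(j)}(t-1).
\end{equation}

Given $\gamma>0$, we put $x_j(t)=\gamma2^{-t}X_j(t)$ and $v_j(t)=\gamma2^{-t}V_j(t)$. The $x_j$ are nonincreasing, and we take $\gamma$ so small that $x_j(-1)\leq1/4$. For a road $e$ from $i$ to $j$, let $o_e(t)=v_j(t)$ if $e$ belongs to a block of corners, and $o_e(t)=x_i(t)$ otherwise. Tameness and (\ref{corner}) give $v_{j^+}(t)\leq x_j(t)$ at a corner, for $t\geq0$.

\begin{lemma}\label{sat}
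Suppose that the marking at time $2t\geq0$ is
\begin{equation}\label{mark}
\sigma_e=\tfrac12-o_e(t),\qquad \rho_e=b_e+o_e(t).
\end{equation}
Then the same formulas hold at time $2t+2$, with $t+1$ in place of $t$. Every counter increases by $1/2$ during these two steps.
\end{lemma}

\begin{IEEEproof}
At the first step, $\varphi_e=\sigma_e$ because $b_e\leq1/2$. A wall has no free space. A relay has free space $2x_j(t)$, and the amount waiting in front of it is $x_{p(j)}(t)+x_{j^-}(t)=2x_j(t+1)\leq2x_j(t)$. A corner has free space $x_j(t)+v_{j^+}(t)=2x_j(t+1)\leq1/2$, and at least $1/2$ is waiting. In all cases $s_j=2x_j(t+1)$. At a corner, the non-priority share is $(s_j-x_{p(j)}(t))^+=v_j(t+1)$. If $u_e$ denotes the intakes of this step, the new marking is
$$\sigma_e=x_i(t+1),\qquad\rho_e=b_e+\tfrac12-u_e.$$

At the second step, the free space of a junction with entrances $e,e'$ is $(\frac12-u_e)+(\frac12-u_{e'})$. Both terms are nonnegative, and the first is the content of the priority section. The junction therefore admits exactly these two amounts. Moreover
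$$\varphi_e=\min\big(x_i(t+1),\,\tfrac12-b_e+u_e\big)=o_e(t+1).$$
Indeed, the second argument equals $v_j(t+1)\leq x_i(t+1)$ on a block of corners. On the other roads, either it is at least $1/4$ or $x_i=0$. Now (\ref{dyn2}) gives (\ref{mark}) at $t+1$.
\end{IEEEproof}

\subsection{A block out of phase}\label{trigsec}

Consider a block of walls of the plan. Its \emph{feeders} are the origins of the four priority roads which enter it. Its \emph{receivers} are the ends of the four priority roads which leave it. We assume that the receivers and three of the feeders are walls, and that the fourth feeder $p$ is a relay. We change the marking so that this block, called the \emph{trigger}, admits vehicles at odd steps only.

Number its junctions modulo $4$ so that $i^+=i-1$ and $p=p(4)$. Put $g_i(t)=x_{p(i)}(t-1)-x_{p(i)}(t)\geq0$. Only $g=g_4$ can be nonzero. Let $y(t)\in\mathbb R^4$, $t\geq0$, be a solution of the linear system
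\begin{equation}\label{lin}
y(t+1)=Ky(t)-\tfrac12g(t)\,(1,0,0,0)^{\top},\qquad (Ky)_i=\tfrac12y_i+y_{i-1}.
\end{equation}
We put $y(-1)=0$ and $\beta_i(t)=\frac14-\sum_{s=0}^{t-2}y_i(s)$. At time $2t$, we replace (\ref{mark}) on the roads near the trigger by:
\begin{equation}\label{mark2}
\begin{array}{|l|c|c|}
\hline
\text{road}&\sigma_e&\rho_e\\ \hline\hline
\text{from $i$ to $i^+$}&2y_i(t)&1\\ \hline
\text{from $i$ to its receiver}&0&\frac12-y_i(t-1)\\ \hline
\text{from $p(i)$ to $i$}&\frac12-x_{p(i)}(t)&\frac12-g_i(t)\\ \hline
\text{non-priority, entering the receiver of $i$}&\frac12-o_e(t)&\beta_i(t)+o_e(t)\\ \hline
\end{array}
\end{equation}

\begin{lemma}\label{phase}
Suppose that $y\geq0$ at all times, $y(t)\leq1/4$ and $\beta(t+1)\geq0$. If the marking is given by (\ref{mark}) and (\ref{mark2}) at time $2t$, then it is given by the same formulas at time $2t+2$.
\end{lemma}

\begin{IEEEproof}
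At the first step, the junction $i$ has free space $1-2y_i(t)$. It empties its priority section and takes $\frac12-2y_i(t)+g_i(t)\geq0$ from the block. Nothing leaves it. It is now full, with $\frac12-y_i(t)$ bound for its receiver and $\frac12+y_i(t)$ bound for $i^+$.

At the second step it admits nothing. The first of these two amounts leaves entirely, since the section ahead holds at most $1/2$. The second amount refills the section of the block, and there remains
$$\tfrac12+y_i(t)-\big(\tfrac12-2y_{i-1}(t)+g_{i-1}(t)\big)=2y_i(t+1)\geq0.$$

The section from $p(i)$ to $i$ holds at most $1/2$ before each step. It therefore accepts $\frac12-x_{p(i)}(t)$ and then $x_{p(i)}(t+1)$, as in Lemma~\ref{sat}. It ends with $\frac12-g_i(t+1)$.

The receiver admits nothing at the first step. At the second step, it admits $\frac12-y_i(t-1)$ from its priority road and $\frac12+y_i(t-1)$ from the other road, which holds $\frac12+\beta_i(t)$. This leaves $\beta_i(t+1)\geq0$. Its total intake is $1$, so the rest of the city evolves as in Lemma~\ref{sat}.
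\end{IEEEproof}

The matrix $\frac23K$ is doubly stochastic and primitive, so its powers converge to the averaging matrix. The eigenvalues of $K$ are $\frac12+\omega$ with $\omega^4=1$. In particular, $K$ and $K-\mathrm{Id}$ are invertible.

\begin{theorem}\label{trigger}
Fix a city, a plan with a trigger, and $c>0$. There exists $\gamma_0>0$ with the following property. Let $\gamma\leq\gamma_0$. Take any allowed queues $b_e$, any signal with all $X_j(-1)\leq c$, and any nonnegative solution of (\ref{lin}) with $y(0)\leq c\gamma$. Start the city from the marking (\ref{mark}), (\ref{mark2}) at $t=0$.
\begin{enumerate}
\item If $\sum_ty_i(t)\leq1/4$ for all $i$, then $\chi=1/4$.
\item If $y$ is unbounded, then there is gridlock.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We have $\sum_{t\geq0}g(t)\leq x_p(-1)=O(\gamma)$. In the first case, Lemma~\ref{phase} applies for all $t$. Every counter increases by $1/2$ in two steps, up to a summable error.

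For the second case, consider the markings (\ref{mark}), (\ref{mark2}) with zero signal and
\begin{equation}\label{ideal}
y_i(t)=\theta,\qquad y_i(t-1)=\tfrac23\theta,\qquad\beta_i(t)=\tfrac14-\tfrac43\theta,\qquad 0.12\leq\theta\leq0.18.
\end{equation}
They form a compact set when $\theta$ and the queues vary. By Lemma~\ref{five} in the Appendix, each of them leads to strict inequalities $\rho_i>2h_i$ on the trigger. The dynamics is continuous. By Lemma~\ref{freeze}, all markings within some distance $\delta>0$ of this compact set lead to gridlock.

The mean of the four entries of $y$ grows by a factor at most $3/2$ at each iteration. Let $t^*$ be the first time at which it is at least $0.12$, and let $\theta\leq0.18$ be its value. For a fixed integer $k$ and small $\gamma$, we have $t^*>k$ and
$$y(t^*)=\big(\tfrac23K\big)^k\,\big(\tfrac32\big)^ky(t^*-k)+O_k(\gamma).$$
The vector $(\frac32)^ky(t^*-k)$ is nonnegative with mean $\theta+O_k(\gamma)$, so its entries are at most $1$. Choosing $k$ large and then $\gamma$ small, we get $y(t^*)=\theta\one+o(1)$. Here and below, $o(1)$ tends to $0$ with $\gamma$, uniformly in the data.

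Then (\ref{lin}) gives $y(t^*-1)=\frac23\theta\one+o(1)$. Summing (\ref{lin}) gives
$$(K-\mathrm{Id})\sum_{s=0}^{t^*-2}y(s)=y(t^*-1)+O(\gamma),$$
so $\beta_i(t^*)=\frac14-\frac43\theta+o(1)$, which is positive for small $\gamma$. Since $y\geq0$, it follows that $\beta(t+1)\geq0$ and $y(t)\leq1/4$ for all $t<t^*$. Lemma~\ref{phase} therefore describes the trajectory up to time $2t^*$. For small $\gamma$, the marking at that time is within $\delta$ of (\ref{ideal}).
\end{IEEEproof}

\section{Traffic Application}\label{app}

\subsection{The average flow of a regular city}

In the three statements below, the city is that of Section~\ref{net}, with one section per road.

\begin{theorem}\label{main}
Let $U\subset[0,1]$ be effectively open, and let $1/3<d_0\leq d_1<1/2$. For every large enough even $N$, there is an affine map $(d,r)\mapsto a(d,r)$ with rational coefficients, from $[d_0,d_1]\times[0,1]$ to the markings of the city of size $N$, such that $a(d,r)$ has density $d$ and:
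\begin{itemize}
\item if $r\in U$, the trajectory starting from $a(d,r)$ ends in gridlock;
\item if $r\notin U$, its average flow exists and equals $1/4$.
\end{itemize}
\end{theorem}

The interval $[1/3,1/2]$ is the saturation phase given by the eigenvalue formula of~\cite{FGQ} for roads with one section. Taking $r=d$ gives a first consequence.

\begin{corollary}
With the same assumptions, there is an affine family of initial markings, indexed by their density $d\in[d_0,d_1]$, whose fundamental diagram is
$$\chi(d)=0\ \text{ if }d\in U,\qquad\chi(d)=1/4\ \text{ if }d\notin U.$$
For example, if $d_0<d_1$, the densities at which the traffic keeps moving can form a Cantor set.
\end{corollary}

\begin{corollary}
Let $d\in(1/3,1/2)$ be rational. For every large enough even $N$, no algorithm decides whether a rational marking of density $d$ of the city of size $N$ leads to gridlock. No algorithm computes its average flow with an error smaller than $1/8$. Both statements remain true if the marking is known to lead either to gridlock or to $\chi=1/4$.
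\end{corollary}

\begin{IEEEproof}
Let $U$ be the union of the intervals $(\frac34 2^{-k},\frac54 2^{-k})$ over the $k\geq1$ such that the $k$th Turing machine halts. The marking $a(d,2^{-k})$ is computable from $k$. It leads to gridlock if this machine halts, and to $\chi=1/4$ otherwise.
\end{IEEEproof}

The rest of this section proves Theorem~\ref{main}. We take $T,S,s_*,w_l,\eta,\mu$ and $\Gamma$ from Section~\ref{rec}. The other constants are chosen in the following order: a large time unit $H$, a small amplitude $\epsilon$, the size $N$, and a small scale $\gamma$.

\subsection{Gates, wires and generators}

A \emph{gate} is a block of corners. We call its junctions $O,M,R,E$ in the order of (\ref{block}), so that $O^+=M$, $M^+=R$, $R^+=E$ and $E^+=O$. Its neighborhood is shown below, where $\bullet$ is a relay and the junctions not shown are walls:
\begin{equation}\label{fig}
\begin{array}{ccccccc}
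\bullet&&&&\bullet&&\\
\downarrow&&&&\downarrow&&\\
R&\leftarrow&M&\leftarrow&\bullet&&\\
\downarrow&&\uparrow&&\downarrow&&\\
E&\rightarrow&O&\rightarrow&\bullet&\rightarrow&\bullet\\
&&\uparrow&&&&\\
&&\bullet&&&&
\end{array}
\end{equation}
By (\ref{corner}), information travels against the traffic, from $R$ to $M$ and from $M$ to $O$. We have $I_E=0$. The relay which feeds $M$ also feeds the exit line, so the \emph{output} of the gate is
$$\Omega(t)=X_O(t)+I_M(t+1).$$

By (\ref{relay}), a path of relays transmits a sequence with a delay and without changing its values. A \emph{wire of order} $l\geq1$ from a gate to a corner $j$ adds $\Omega(t-\ell)$ to $I_j(t)$, for some delay $\ell$ with $|\ell-lH|\leq H/8$. We put $P=4H$. A \emph{generator} is a system of circuits of relays which can produce any tame sequence $G$ satisfying
\begin{equation}\label{gen}
G(t+TP)=\Gamma^TG(t).
\end{equation}

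We use three gates. The gate $\gA$ computes $\eta$. The gate $\gB$ changes its sign, which wires cannot do. The gate $\gC$ selects the terms of $\eta$ with index $s_*$.

\begin{lemma}\label{layout}
Give a finite list of wires with prescribed orders, each going from $\gA$ or $\gB$ to the corner $R$ of $\gA$ or $\gB$. For arbitrarily large multiples $H$ of $8$, there is a plan on $\bbZ^2$ with finitely many junctions other than walls, whose corners form three gates $\gA,\gB,\gC$, and which has a trigger and exactly the following connections:
\begin{itemize}
\item the wires of the list;
\item for each wire of the list which ends at $\gA$, a wire with the same origin and order ending at the corner $R$ of $\gC$;
\item for each gate, a wire of order $1$ to its own corner $O$;
\item a path from $\gC$ to the feeder $p$ of the trigger;
\item one generator for $p$, and one for each corner $R,M,O$ of each gate.
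\end{itemize}
Precisely, take any tame sequences at the corners and any tame sequences $G_j$ satisfying (\ref{gen}). Then (\ref{relay}) has a solution for all $t\in\bbZ$, made of finite sums of shifts of these sequences, such that
\begin{equation}\label{inputs}
I_j(t)=G_j(t)+\sum_{\text{wires to }j}\Omega(t-\ell),\qquad X_p(t)=G_p(t)+\Omega_\gC(t-\ell_0),
\end{equation}
for $j=R,M,O$ in each gate, with a fixed delay $\ell_0\geq1$.
\end{lemma}

The proof is in the Appendix. We now choose the list of wires. Put
$$\pi_\gB(\zeta)=\zeta^3-2\zeta^5+\zeta^6,\qquad \pi_\gA(\zeta)=\pi_\gC(\zeta)=-\sum_{l\geq2}w_l\,\zeta^{4(l-1)}\pi_\gB(\zeta).$$
For $\gG=\gA,\gB$, write $\pi_\gG$ as a sum of monomials $\pm\zeta^l$. Each monomial gives wires ending at the corner $R$ of $\gG$:
\begin{itemize}
\item $+\zeta^l$ gives one wire of order $l$ from $\gA$;
\item $-\zeta^l$ gives three wires of order $l$ from $\gA$ and one wire of order $l-4$ from $\gB$.
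\end{itemize}
Negative monomials have degree at least $5$, so all the orders are positive. The list does not depend on $H$.

\subsection{A reference signal}

We first build a signal which carries no data and serves as a clock. The \emph{period} $n$ consists of the times $nP\leq t<(n+1)P$. When $t$ and $n$ appear in the same formula, $n=\lfloor t/P\rfloor$. We put $m=5(\Gamma-1)$ and assume $2m\leq H/8$.

At each time, each of the corners $R,M,O$ is declared \emph{open}, \emph{critical} or \emph{shut}. In period $n$ the schedule is the following:
\begin{itemize}
\item $R$ is open at $nP$, at $nP+2H$, and at $m-2$ consecutive times starting from $nP+3H$.
\item At the \emph{working time} $nP+H/2$, the corner $M$ is open in $\gB$, critical in $\gA$ if $n\in S$, and critical in $\gC$ if $n\equiv s_*$. It is also open at consecutive times starting from $nP+3H$, until it has $m$ open times in the period.
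\item $O$ is open at $m$ consecutive times starting from $nP+3H+m$.
\end{itemize}
At all other times these corners are shut.

For $j=R,M,O$, let $\bar V_j(t)=2\Gamma^n$ at the open times and $\bar V_j(t)=0$ otherwise. Let $\bar V_E=2\bar X_E$, and let $\bar X_j(t)=\sum_{s<t}\bar V_{j^+}(s)$ at the four corners. Then $\bar X_M$, $\bar X_O$ and $\bar X_E$ increase from $10\Gamma^n$ to $10\Gamma^{n+1}$ during period $n$, and $\bar X_R(t)\geq20P\Gamma^{n-1}$. For large $H$, the four corners satisfy
\begin{equation}\label{slow}
\bar X_j(t)\geq10\,\Gamma^n,\qquad\bar X_j(t+1)\leq\tfrac65\bar X_j(t).
\end{equation}

Let $\bar\Omega(t)=\bar X_O(t)+G_M(t+1)$, and let $J_j(t)$ be the sum of $\bar\Omega(t-\ell)$ over the wires to $j$. We choose
\begin{equation}\label{G}
G_j(t)=\begin{cases}
\bar X_j(t)-J_j(t)-\Gamma^n&\text{if $j$ is open},\\
\bar X_j(t)-J_j(t)&\text{if $j$ is critical},\\
\bar X_j(t)+\Gamma^n&\text{if $j$ is shut}.
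\end{cases}
\end{equation}
This is not circular, because $J_M=0$ and so $G_M$ is defined first. These sequences satisfy (\ref{gen}), and $0\leq\bar\Omega(t)\leq21\Gamma^{n+1}$.

Let us check that $J_j\leq\bar X_j/10$ when $j$ is not shut. For $R$ this holds for large $H$, since the number of wires is fixed and $\bar X_R\geq20P\Gamma^{n-1}$. When $O$ is open, $\bar X_O(t)=10\Gamma^{n+1}$. Its wire reads $\bar\Omega$ at a time within $H/4$ of $nP+2H$. By then $M$ has been open at most once in the period, and $R$ at most twice. Hence $J_O(t)\leq12\Gamma^n+15\Gamma^n\leq\Gamma^{n+1}$.

It follows that $0.8\bar X_j\leq G_j\leq1.1\bar X_j$ at all times. By (\ref{slow}), the $G_j$ are tame.

The reference input $\bar I_j=G_j+J_j$ equals $\bar X_j-\Gamma^n$ at open times and $\bar X_j$ at critical times. It is at least $\bar X_j+\Gamma^n$ at shut times. Suppose now that $X_j=\bar X_j+\tilde X_j$ and $I_j=\bar I_j+\tilde I_j$, with
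\begin{equation}\label{small}
|\tilde X_j(t)|\leq\Gamma^n/2,\qquad|\tilde I_j(t)|\leq\Gamma^n/2.
\end{equation}
Then $X_j$ is tame by (\ref{slow}), and for $j=R,M,O$ formula (\ref{V}) becomes
\begin{equation}\label{modes}
V_j-\bar V_j=\begin{cases}
2(\tilde X_j-\tilde I_j)&\text{if $j$ is open},\\
2(\tilde X_j-\tilde I_j)^+&\text{if $j$ is critical},\\
0&\text{if $j$ is shut}.
\end{cases}
\end{equation}

\subsection{Running the recurrence}

We attach to each gate $\gG$ an argument $\mu_\gG$ and a result $\eta_\gG$:
$$\begin{array}{|c||c|c|c|}
\hline
\gG&\gA&\gB&\gC\\ \hline\hline
\mu_\gG(n)&\mu(n)&-\eta(n-1)&\mu(n)\\ \hline
\eta_\gG(n)&\eta(n)&-4\eta(n-1)&\eta(n)\text{ if }n\geq0\text{ and }n\equiv s_*,\ 0\text{ otherwise}\\ \hline
\end{array}$$
In the gate $\gG$ we define, for all $t\in\bbZ$, $\tilde X_R=\tilde X_E=0$ and
\begin{equation}\label{data}
\tilde X_M(t)=\begin{cases}2\epsilon\mu_\gG(n)&\text{if }nP<t\leq nP+2H,\\0&\text{otherwise},\end{cases}\qquad
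\tilde X_O(t)=\epsilon\!\!\sum_{n':\,n'P+H/2<t}\!\!\eta_\gG(n').
\end{equation}
We keep the generators (\ref{G}), and we give the relays the values of Lemma~\ref{layout}. The generator $G_p$ does not act on the gates. It will be chosen in the next subsection.

\begin{lemma}\label{run}
For small $\epsilon>0$ and all $r\in[0,1]$, the sequences $X_j=\bar X_j+\tilde X_j$ define a signal.
\end{lemma}

\begin{IEEEproof}
Since $\eta(n)\leq c\,\Gamma^n$, the bounds (\ref{small}) hold for small $\epsilon$, uniformly in $r$. All the sequences are therefore tame, and (\ref{modes}) applies. It remains to check (\ref{corner}) for $t\geq0$.

Let $Z_\gG(s)=\sum_{4n'<s}\eta_\gG(n')$. In the gate $\gG$, we have $\tilde X_O(t)=\epsilon Z_\gG(s)$ whenever $|t-sH|\leq H/4$. For $sH\leq t\leq sH+H/8$, a wire of order $l$ from $\gG$ thus contributes $\epsilon Z_\gG(s-l)$ to $\tilde I(t)$. Moreover $Z_\gB(s)=-4Z_\gA(s-4)$. The four wires of a monomial $-\zeta^l$ therefore contribute $-\epsilon Z_\gA(s-l)$. Letting $\zeta$ act as the delay $s\mapsto s-1$, we obtain in each gate
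$$\tilde I_R(t)=\epsilon\,(\pi_\gG(\zeta)Z_\gA)(s)\qquad\text{for }sH\leq t\leq sH+H/8.$$
The sequence $Z_\gA(s-3)-2Z_\gA(s-5)+Z_\gA(s-6)$ takes the values $\eta(n-1)$, $-\eta(n-1)$ and $0$ at $s=4n$, $4n+2$ and $4n+3$. Hence, in each gate, $\tilde I_R$ equals $-\epsilon\mu_\gG(n)$ at $nP$, equals $\epsilon\mu_\gG(n)$ at $nP+2H$, and vanishes at the other open times of $R$.

We now apply (\ref{modes}) around the gate, in a period $n\geq0$.
\begin{itemize}
\item $V_R-\bar V_R$ equals $2\epsilon\mu_\gG(n)$ at $nP$, equals $-2\epsilon\mu_\gG(n)$ at $nP+2H$, and is zero otherwise. These are the increments of $\tilde X_M$.
\item We have $\tilde I_M=0$, and $\tilde X_M=0$ at the open times of $M$ from $nP+3H$ on. So $V_M-\bar V_M$ vanishes outside the working time. At the working time it equals $4\epsilon\mu_\gG(n)$, $4\epsilon\mu_\gG(n)^+$ or $0$, according as $M$ is open, critical or shut. By Lemma~\ref{scalar}, this is $\epsilon\eta_\gG(n)$ in every case. These are the increments of $\tilde X_O$.
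\item When $O$ is open, $\tilde X_O-\tilde I_O=\epsilon Z_\gG(4n+3)-\epsilon Z_\gG(4n+2)=0$. So $V_O=\bar V_O$, in agreement with $\tilde X_E=0$.
\item Finally, $V_E=2X_E=\bar V_E$, in agreement with $\tilde X_R=0$.
\end{itemize}
This proves (\ref{corner}) at the four corners.
\end{IEEEproof}

\subsection{End of the proof of Theorem~\ref{main}}

\emph{Reference state of the trigger.} For $t\in\bbZ$, put
$$Y_1(t)=\Gamma^n,\qquad Y_i(t)=2\sum_{s<t}Y_{i-1}(s)\quad(i=2,3,4),\qquad D(t)=2Y_4(t)+Y_1(t)-Y_1(t+1).$$
We have $Y_i(t)\geq(2P/\Gamma)^{i-1}\Gamma^n$. We require $H$ to be so large that $Y_i(t)\geq\Gamma^n$, $D(t)\geq42\Gamma^{n+1}$ and $\Gamma<2^P$. Choose
$$G_p(t)=\sum_{s>t}2^{t-s}D(s)-\bar\Omega_\gC(t-\ell_0).$$
This sequence satisfies (\ref{gen}), and
$$2G_p(t-1)-G_p(t)\geq D(t)-2\bar\Omega_\gC(t-1-\ell_0)\geq0.$$
Thus $2^{-t}G_p(t)$ is nonincreasing. It tends to $0$, so $G_p$ is nonnegative and tame. If $\eta_\gC=0$, then $g(t)=\gamma2^{-t}D(t)$, and $\bar y(t)=\gamma2^{-t}Y(t)$ solves (\ref{lin}). For every $r$, we start (\ref{lin}) from $y(0)=\bar y(0)$.

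\emph{Effect of the data.} By (\ref{inputs}) and (\ref{data}), the term $\eta_\gC(n')$ adds $\gamma\epsilon\,\eta_\gC(n')2^{-t}$ to $x_p(t)$ from the time $t_{n'}=n'P+H/2+1+\ell_0$ on. Let $\kappa$ be the solution of (\ref{lin}) which vanishes for $s\leq0$ and is driven by $g(0)=-1$ and $g(s)=2^{-s}$ for $s\geq1$. By linearity,
\begin{equation}\label{y}
y(t)=\bar y(t)+\gamma\epsilon\sum_{n'\geq0}\eta_\gC(n')\,2^{-t_{n'}}\kappa(t-t_{n'}).
\end{equation}
The powers of $\frac23K$ converge to the averaging matrix, so
$$\big(\tfrac23\big)^s\kappa(s)\longrightarrow\frac1{12}\Big(1-\sum_{k\geq1}3^{-k}\Big)\one=\frac1{24}\one.$$
Hence all the entries of $\kappa(s)$ tend to $+\infty$, and $\kappa(s)\geq-c'2^{-s}$ for an absolute constant $c'$. We have $0\leq\eta_\gC(n')\leq c\,\Gamma^{n'}$. For small $\epsilon$, the negative terms in (\ref{y}) therefore have total size at most $\gamma2^{-t}\Gamma^n\leq\bar y_i(t)$. So $y\geq0$ at all times.

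If $r\notin U$, then $\eta_\gC=0$ by Lemma~\ref{scalar}, and $\sum_ty_i(t)=O(\gamma)$. If $r\in U$, some $\eta_\gC(n')$ is positive, and $y$ is unbounded.

We fix a small rational $\epsilon$. For large even $N$, the plan fits in the city of size $N$, all the other junctions being walls. We then fix a small rational $\gamma$. Theorem~\ref{trigger} gives gridlock for $r\in U$ and $\chi=1/4$ for $r\notin U$.

\emph{The initial marking.} The reference sequences and the generators have rational values, since the infinite sums above reduce to geometric series with rational ratios. The marking (\ref{mark}), (\ref{mark2}) at $t=0$ depends on the data only through linear combinations of the $\eta(n)$ with $n<0$. It is therefore affine in $r$, with rational coefficients.

Each road which does not meet the trigger holds $\sigma_e+\rho_e=\frac12+b_e$ vehicles. The marking of the roads which meet the trigger does not depend on $r$, because $\eta_\gC(n)=0$ for $n<0$. So the density does not depend on $r$.

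All but a bounded number of the $N^2$ non-priority roads join two walls and do not appear in (\ref{mark2}). We give them a common queue $b\in[0,1/2]$. The density is then an increasing affine function of $b$ with rational coefficients, equal to $(1+b)/3+O(N^{-2})$. For large $N$, its range contains $[d_0,d_1]$. Solving for $b$ gives the map $a(d,r)$ and ends the proof. \hfill$\square$

\section{Conclusion}

On a circular road, the average flow is a minplus eigenvalue, given by a formula in the density. In a large regular city with one section per road, no algorithm obtains the average flow, even from the complete initial marking. At the densities of the saturation phase, the choice between full capacity and gridlock can depend on an arbitrary computation. A proof of the four-phase diagram for regular cities must therefore restrict the initial markings, or exclude the roads with one section.

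Our construction uses real-valued markings and exact cancellations. It also uses the fact that, with one section per road, the flow at odd steps is halved at the same rate along a path of relays and inside a congested junction. It does not cover longer roads or markings with values $0$ and $1$. It would be interesting to know whether gridlock remains undecidable in those cases, and how hard it is to predict for a random marking.

\section{Appendix}

\begin{lemma}\label{five}
From a marking (\ref{ideal}), the four junctions of the trigger satisfy $\rho_i>2h_i$ after three or five steps.
\end{lemma}

\begin{IEEEproof}
We say that the trigger is \emph{in position $y$} if $(\sigma,\rho)=(2y,1)$ on its four roads, $\sigma=0$ on the priority roads which leave it, and $\sigma=\rho=1/2$ on the priority roads which enter it.

Suppose it is in position $y>1/4$. Its junctions have free space $f=1-2y<1/2$. At the next step, each of them admits $f$ from its priority section and nothing from the block, while this section receives $1/2$. We then have $\rho_i=1-f>f=2h_i$. It is therefore enough to reach a position $y>1/4$ after two or four steps.

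The first two steps are those of Lemma~\ref{phase}, with one possible difference. At the second step, a receiver may find too few vehicles. It then empties its non-priority section and is not filled. In both cases, at time $2$:
\begin{itemize}
\item the trigger is in position $\frac32\theta$;
\item both sections entering a receiver hold at most $1/2$;
\item every junction outside the trigger and the receivers is full, with $1/2$ for each exit, and the sections entering it hold $b_e$.
\end{itemize}
If $\frac32\theta>1/4$, we are done. Suppose that $\frac32\theta\leq1/4$.

A feeder admits nothing at step $3$, and it is emptied, since both sections ahead of it hold at most $1/2$. Its two upstream neighbors are neither receivers nor junctions of the trigger. For the block (\ref{block}), the receivers are $(1,0)$, $(0,2)$, $(-2,1)$ and $(-1,-1)$, and the feeder $(1,1)$ has upstream neighbors $(2,1)$ and $(1,2)$. The other feeders are obtained by rotation. So each section entering a feeder receives $1/2$ at step $3$, and the feeder admits one vehicle at step $4$.

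Meanwhile the trigger performs steps $3$ and $4$ as in Lemma~\ref{phase}. This only requires that the sections leading to the receivers hold at most $1/2$ before step $4$, which is true because they receive nothing at step $3$. At time $4$ the trigger is in position $\frac94\theta\geq0.27>1/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{layout}]
\emph{1) A plane diagram.} We use directed edges, forks (one entrance, two exits) and joins (two entrances, one exit). A \emph{bundle} consists of a tree of forks, a family of parallel edges, and a tree of joins. It can replace an edge in a plane diagram. The wires with the same origin and the same end form a bundle, with one parallel edge for each wire.

A generator is a bundle with $\Gamma^T$ parallel edges, followed by a fork called its \emph{root}. One exit of the root returns to the entrance of the bundle. The other exit lies in the outer face and leads to the corner or the feeder to be served, through a last join if this one has other inputs.

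In (\ref{fig}), the cyclic order around a gate is: entrance of $O$, exit, entrance of $M$, entrance of $R$. The wire from the exit to $O$ is drawn on one side of the exit. The bundle from the exit to the corner $R$ of the same gate is drawn on the other side, around the generator of $M$. Each of the gates $\gA$ and $\gB$ then occupies a disc with one entrance and one exit. We connect the two discs by one bundle in each direction, without crossing.

On the edge which carries all the wires to the corner $R$ of $\gA$, before its generator joins it, we insert a fork leading to $\gC$. The gate $\gC$ and the trigger are attached to the rest by this single edge. Each generator is also attached by a single edge. These parts can be drawn inside faces, so the diagram is plane.

\emph{2) From the diagram to the streets.} Draw the edges with horizontal and vertical segments, allowing bends. At each fork or join, let one entrance and one exit be collinear, and the third edge perpendicular. The gates and the trigger are points. The edges at a gate have the directions of (\ref{fig}). The two edges coming from the North share their last segment, the edge of $M$ reaching it from the East. The trigger is entered from the South. After adding bends and rescaling, all coordinates are integers, and each parallel edge of each bundle has an eastbound unit segment with an empty unit square above it. These squares are pairwise disjoint and meet no other part of the drawing.

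Magnify the drawing by a large even integer $\Lambda$. Move each maximal segment by at most one unit onto a street of the right direction. The two edges which share a segment are put on the streets at $-1$ and $+1$ from it. Put a translate of (\ref{block}) at each gate and at the trigger. The junctions of the three gates are corners, those of the trigger are walls, the other junctions on the edges are relays, and all remaining junctions are walls. A road joins two junctions which are not walls only if it belongs to an edge of the diagram or appears in (\ref{fig}). Every edge has length $O(\Lambda)$.

\emph{3) Lengths.} On an eastbound street, we can leave northward at an even abscissa, go up $2k$ units, go East three units, and come back southward. This tooth adds $4k$ to the length. Teeth placed every six units create no new road between relays. In a square of side $\Lambda$, they can add any multiple of $4$ up to $\Lambda^2/4$.

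Take $H=8\lceil\Lambda^{3/2}\rceil$. For large $\Lambda$, we can add $lH$ to the parallel edge of each wire of order $l$. Its delay is then $lH+O(\Lambda)$, which is within $H/8$ of $lH$. The same holds for the branch leading to $\gC$.

The function $\xi_1+\xi_2+2\xi_1\xi_2$ increases by $1$ modulo $4$ along every road of $\bbZ^2$. So every circuit has a length divisible by $4$. We can therefore give each of the $\Gamma^T$ circuits of a generator the exact length $TP=4TH$.

\emph{4) Values.} Give the root of each generator the sequence $G_j$, shifted so that it arrives in (\ref{inputs}) without delay. Every circuit of relays contains a root. Hence (\ref{relay}) defines the sequence of every other relay as a finite sum, over paths, of shifts of the sequences at the roots and at the corners $O$. At a root, (\ref{relay}) reduces to (\ref{gen}), because there are exactly $\Gamma^T$ paths of first return, all of length $TP$. Counting the paths which reach each input gives (\ref{inputs}).
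\end{IEEEproof}

\end{document}
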